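# Sharp Smoothness Thresholds for Prescribed Time Control of Linear Agents with Small Unstructured Time-varying Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a controllable linear agent can be brought to rest in a prescribed time if every entry of its state and input matrices carries a small unknown time-varying uncertainty. The state is measured exactly and the input is unconstrained. Let the two uncertainties have Hölder norms of orders $\alpha$ and $\beta$ at most $\varepsilon$, let $s=\min\{\alpha+1,\beta\}$, and let $\nu$ be the controllability index. For small $\varepsilon$, exactly three cases occur. First, if $s\ge\nu-1$, every settling time is achieved by a linear sampled-data feedback. Second, if $\nu-2<s<\nu-1$ and only one Kronecker index equals $\nu$, the least settling time has order $\tau=\varepsilon^{1/(\nu-1-s)}$. In every other case, no causal controller guarantees convergence in finite time, and the best decay rate has order $1/\tau$. The impossibility results hold even if the controller is told the present and past uncertainties. Last, the threshold $\nu-1$ is shown to decide whether heterogeneous followers can reach a moving formation at every prescribed instant, when the disturbances and the leader's unknown input are as smooth as the uncertainties.

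**Keywords:** prescribed time control; unstructured uncertainty; controllability index; limits of feedback; formation tracking.

## 1. Introduction

Prescribed time control lets the designer fix the settling time in advance [2]. An, Wang, Fan, Liu and Wang [1] used it for output formation tracking of heterogeneous multi-agent systems (MAS) with bounded time-varying uncertainties in both the state and input matrices. Their followers have input matrices of full row rank, so every uncertainty is matched. This excludes even a double integrator. The same rank condition appears in [3], where it is shown to be necessary for a particular controller structure.

For an exactly known model, no such condition is needed. Zhang and Fridman [4] stabilize every controllable and observable system in a prescribed time. For uncertain models, the available designs rely on matching or triangular structure [2, 5], as does much of classical robust stabilization [6, 7]. The limitations of prescribed time control found in [8, 9] concern noise and gain constraints.

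On the other hand, a known time-varying system that is uniformly controllable can be stabilized at any rate [11]. The Gramian used for this purpose depends on future coefficients, whereas the local controllability test of [10] uses derivatives of the coefficients. Unknown fast variations are treated in [12] for relative degree one and a scalar parameter. Finite maximal decay rates are found in [13] for constant linear feedback with intermittent actuation. For an exact model, the optimal overshoot at rate $\lambda$ has order $\lambda^{\nu-1}$ [14]. These results do not say what an arbitrary causal controller can achieve against uncertainties with no structure, a question in the spirit of [18].

This question is answered here for every controllable pair $(A,B)$, with exact state measurement, unconstrained inputs and sufficiently small uncertainties. The contributions are as follows.

(1) A complete classification is obtained (Theorem 4). Let $s$ and $\tau$ be as in the abstract. Put $\kappa=\nu-2$ if only one Kronecker index equals $\nu$, and $\kappa=\nu-1$ otherwise.

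| Smoothness | Least settling time | Best decay rate |
|---|---|---|
| $s\ge\nu-1$ | $0$ | $\infty$ |
| $\kappa<s<\nu-1$ | order $\tau$ | $\infty$ |
| $s\le\kappa$ and $s<\nu-1$ | $\infty$ | order $1/\tau$ |

For merely bounded uncertainties, $s=0$. The rank condition of [1], which means $\nu=1$, is then necessary for finite time stabilization by any causal controller. Each increase of $\nu$ by one costs one derivative if every settling time is to remain available.

(2) The obstruction in the last row is shown to be a lack of information about the future. For $s<\kappa$, the preview of the uncertainties needed to restore finite time convergence has order exactly $\varepsilon^{1/(\kappa-s)}$ (Theorem 5).

(3) For the network of [1] with underactuated followers, $\max_i\nu_i-1$ derivatives of the unknown signals are necessary and sufficient for reaching the formation states at every prescribed instant (Theorem 6). Holding the formation afterwards under persistent forcing is not claimed.

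Steering by derivatives of a narrow pulse goes back to [15], and robustness through repeated open-loop steering is the principle of [16]. The controller for the first row combines these ideas. The controller for the second row and the worst-case uncertainties for the third row appear to be new.

Section 2 formulates the problem. Section 3 constructs the controllers and the worst-case uncertainties. Section 4 gives examples, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the 2-norm, and $\|f\|_0$ is the essential supremum of $\|f(t)\|$. For $\sigma=j+\theta$ with an integer $j\ge0$ and $0<\theta\le1$,

$$\|f\|_\sigma=\max_{l\le j}\|f^{(l)}\|_0+\sup_{t\ne t'}\frac{\|f^{(j)}(t)-f^{(j)}(t')\|}{|t-t'|^\theta}.$$

Thus an integer order $\sigma$ means $\sigma$ bounded weak derivatives. The positive constants $c$, $C$ and those in $O(\cdot)$ may change from line to line. They depend only on the nominal matrices and the smoothness orders, as does the meaning of "small $\varepsilon$".

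## 2. Preliminaries and Problem Formulation

### 2.1. Graph Theory

The network has a leader, labelled $0$, and followers $1,\dots,N$. Neighboring followers exchange estimates of the leader's state. Followers adjacent to the leader receive that state directly.

**Assumption 1.** The follower graph is undirected, and each of its components contains a follower adjacent to the leader.

### 2.2. Problem Formulation

As in [1], the followers and the leader are

$$\begin{aligned}
\dot x_i&=(A_i+\Delta A_i(t))x_i+(B_i+\Delta B_i(t))(u_i+d_i),& y_i&=C_ix_i,\\
\dot x_0&=A_0x_0+B_0u_0,& y_0&=C_0x_0 .
\end{aligned}\tag{1}$$

The signals $\Delta A_i,\Delta B_i,d_i,u_0$ are unknown, and no matching condition is imposed. The desired offset $y_i-y_0$ is $F_ig_i$, where $\dot g_i=S_ig_i$ is generated locally.

**Assumption 2.** Each $(A_i,B_i)$, $i\ge1$, is controllable, $(A_0,B_0)$ is stabilizable, and there are matrices $X_i,U_i,Y_i,V_i$ with

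$$X_iA_0=A_iX_i+B_iU_i,\quad C_iX_i=C_0,\quad Y_iS_i=A_iY_i+B_iV_i,\quad C_iY_i=F_i .$$

Put $e_i=x_i-X_ix_0-Y_ig_i$ and $u_i=U_ix_0+V_ig_i+v_i$. The output formation error is $C_ie_i$, and

$$\dot e_i=(A_i+\Delta A_i)e_i+(B_i+\Delta B_i)v_i+w_i,\tag{2}$$

where

$$w_i=\Delta A_i(X_ix_0+Y_ig_i)+\Delta B_i(U_ix_0+V_ig_i)+(B_i+\Delta B_i)d_i-X_iB_0u_0 .$$

The main object is the unforced form of (2),

$$\dot x=A(t)x+B(t)u,\qquad A(t)=A+\Delta A(t),\quad B(t)=B+\Delta B(t),\tag{3}$$

with $x\in\mathbb R^n$ and $(A,B)$ controllable. Its transition matrix is $\Phi$. For $\alpha,\beta\ge0$, the admissible uncertainties on $[0,\infty)$ form the set

$$\mathcal U_\varepsilon=\{(\Delta A,\Delta B):\ \|\Delta A\|_\alpha\le\varepsilon,\ \|\Delta B\|_\beta\le\varepsilon\}.$$

Let $\delta_0=n$ and $\delta_j=n-\operatorname{rank}[B,AB,\dots,A^{j-1}B]$. These numbers decrease strictly until they reach $\delta_\nu=0$, which defines $\nu$. The number of Kronecker indices equal to $\nu$ is $\delta_{\nu-1}$. Set

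$$s=\min\{\alpha+1,\beta\},\qquad
\kappa=\begin{cases}\nu-1,&\delta_{\nu-1}\ge2,\\ \nu-2,&\delta_{\nu-1}=1.\end{cases}$$

Put $\tau=\varepsilon^{1/(\nu-1-s)}$ when $s<\nu-1$, and $\eta=\varepsilon^{1/(\kappa-s)}$ when $s<\kappa$.

**Definition 1.** A *controller with preview* $\eta'\ge0$ assigns a locally integrable input to each initial state and each admissible uncertainty. The input on $[0,t]$ may depend only on $x(0)$ and on the uncertainty on $[0,t+\eta')$. The controller is *causal* if $\eta'=0$.

This includes all well-posed nonlinear, time-varying, adaptive and gain-scheduled feedback laws with locally integrable inputs.

**Definition 2.** A controller *settles in time* $T$ if $x(t)=0$ for $t\ge T$, for all initial states and admissible uncertainties. It settles *regularly* if, in addition, $u$ is continuous, vanishes for $t\ge T$, and $\|x(t)\|+\|u(t)\|\le M\|x(0)\|$ with a single constant $M$.

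Let $T^*(\varepsilon)$ be the infimum of the settling times of causal controllers, with $\inf\emptyset=\infty$. Let $\lambda^*(\varepsilon)$ be the supremum of the $\lambda$ for which some causal controller guarantees $\|x(t)\|\le Me^{-\lambda t}\|x(0)\|$ with some $M$. The objective is to determine these two quantities.

### 2.3. Related Lemmas

The standard bounds $\|fg\|_\sigma\le C\|f\|_\sigma\|g\|_\sigma$ and $\|f\|_{\sigma'}\le C\|f\|_\sigma$ for $\sigma'\le\sigma$ are used freely. If $f$ has $l$ bounded weak derivatives and $0<h\le1$, then separating the cases $|t-t'|\le h$ and $|t-t'|>h$ gives

$$\|f^{(j)}\|_0\le Mh^{-j}\ \ (0\le j\le l)\quad\Longrightarrow\quad\|f\|_\sigma\le CMh^{-\sigma}\ \ (0\le\sigma\le l).\tag{4}$$

**Lemma 1** ([1, Theorem 1]). *Suppose that Assumption 1 holds, $(A_0,B_0)$ is stabilizable, and a bound on $\|u_0\|_0$ is known. For every $T_1>0$ there is a distributed observer whose estimates all equal $x_0(t)$ for $t\ge T_1$.*

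Fix a smooth $\varphi\ge0$ with integral one and compact support in $(0,1)$, and let $\varphi_h(t)=\varphi(t/h)/h$. A *pulse* of width $h$ and amplitude $m=\operatorname{col}(m_0,\dots,m_{\nu-1})$ is the input

$$u(t)=\sum_{j=0}^{\nu-1}\varphi_h^{(j)}(t-t_0)\,m_j,\qquad t_0\le t\le t_1=t_0+h .$$

For $h,\varepsilon\le1$, it gives

$$x(t_1)=\Phi(t_1,t_0)x(t_0)+\sum_jG_jm_j,\qquad G_j=\int_{t_0}^{t_1}\Phi(t_1,t)B(t)\varphi_h^{(j)}(t-t_0)\,dt,$$

with $\Phi(t_1,t_0)=I+O(h)$. During the pulse,

$$\|x(t)\|+\|u(t)\|\le C\big(\|x(t_0)\|+h^{-\nu}\|m\|\big).\tag{5}$$

**Lemma 2.** *Let $0<h,\varepsilon\le1$ and let the uncertainty be admissible.*

*(a) For $0\le j\le\nu-1$, $\|G_j-A^jB\|\le C(h+\varepsilon+\varepsilon h^{s-j})$.*

*(b) Suppose that $s=\nu-2+\theta$ with $0<\theta<1$. Define, as in [10], $\mathcal B_0=B(t)$ and $\mathcal B_{j+1}=A(t)\mathcal B_j-\dot{\mathcal B}_j$. For $0\le j\le\nu-2$,*

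$$\|\mathcal B_j-A^jB\|_\theta\le C\varepsilon,\qquad G_j=\mathcal B_j(t_0)+O(h^\theta).$$

*Proof.* (a) Take all norms on $[t_0,t_0+1]$. The matrix $D(t)=\Phi(t_1,t)-e^{A(t_1-t)}$ satisfies

$$\dot D=-DA(t)-e^{A(t_1-t)}\Delta A,\qquad D(t_1)=0 .$$

Gronwall's inequality gives $\|D\|_0\le C\varepsilon$. The equation gives $\|D\|_{\sigma+1}\le C(\|D\|_\sigma+\varepsilon)$ for $\sigma\le\alpha$. Hence $\|D\|_{\alpha+1}\le C\varepsilon$, and

$$R(t)=\Phi(t_1,t)B(t)-e^{A(t_1-t)}B=DB(t)+e^{A(t_1-t)}\Delta B$$

satisfies $\|R\|_s\le C\varepsilon$.

After $j$ integrations by parts, the nominal part of $G_j$ equals $A^jB+O(h)$. If $j\le s$, the same integrations bound the contribution of $R$ by $C\varepsilon$. If $j>s$, then $R$ is within $C\varepsilon h^s$ of a polynomial of degree less than $j$ on $[t_0,t_1]$. The kernel $\varphi_h^{(j)}$ annihilates this polynomial and has $L^1$ norm $Ch^{-j}$. The contribution is therefore at most $C\varepsilon h^{s-j}$.

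(b) Since $s-1\le\alpha$, induction gives $\|\mathcal B_j-A^jB\|_{s-j}\le C\varepsilon$. Also $\partial_t(\Phi(t_1,t)\mathcal B_j)=-\Phi(t_1,t)\mathcal B_{j+1}$ for $j<\nu-2$. Thus $G_j=\int\Phi(t_1,t)\mathcal B_j(t)\varphi_h(t-t_0)\,dt$, and the claim follows. ∎

## 3. Main Result

Two controllers are designed first. Both use only the nominal model and samples of the state. Then uncertainties are constructed which show that their performance is optimal up to constants. Finally, the formation problem is treated.

### 3.1. The Design of the Prescribed Time Controller

Let $\mathcal R^+$ be a right inverse of $\mathcal R=[B,\dots,A^{\nu-1}B]$. Given widths $h_k$, put $t_0=0$ and $t_{k+1}=t_k+h_k$. On $[t_k,t_{k+1}]$, apply the pulse with amplitude

$$m=-\mathcal R^+x(t_k).\tag{6}$$

If the $t_k$ have a finite limit, put $u=0$ from that time on.

**Theorem 1.** *Let $\varepsilon$ be small.*

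*(a) If $s\ge\nu-1$, then for every $T>0$ the widths can be chosen so that (6) settles regularly in time $T$.*

*(b) If $s<\nu-1$, then a constant width gives a decay rate of at least $c/\tau$.*

*Proof.* Lemma 2(a) gives

$$\|x(t_{k+1})\|\le C\big(h_k+\varepsilon+\varepsilon h_k^{s-\nu+1}\big)\|x(t_k)\|.\tag{7}$$

(a) Take $h_k=2^{-k}h_0$ with $2h_0\le T$. The factor in (7) is at most $2^{-\nu-1}$ once $h_0$ and $\varepsilon$ are below a constant independent of $T$. By (5),

$$\|x(t)\|+\|u(t)\|\le Ch_0^{-\nu}2^{-k}\|x(0)\|\quad\text{on }[t_k,t_{k+1}].$$

Thus $x$ and $u$ tend to zero as $t\to2h_0$, and they remain zero afterwards.

(b) Take $h_k=L\tau$. Then $\varepsilon h_k^{s-\nu+1}=L^{s-\nu+1}$. For a large constant $L$ and small $\varepsilon$, the factor in (7) is at most $1/2$. Together with (5), this gives the rate $(\ln2)/(L\tau)$. ∎

### 3.2. The Design of the Controller for Intermediate Smoothness

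Suppose that $\kappa<s<\nu-1$. Then $\delta_{\nu-1}=1$ and $s=\nu-2+\theta$ with $0<\theta<1$. Narrow pulses now move the state reliably only along an unknown hyperplane. This hyperplane turns irregularly, and it may stall or turn back. Its net rotation, however, is a scalar quantity that must advance over times much longer than $\tau$. The controller converts this rotation into contraction.

Choose orthonormal coordinates $x=(\xi,z)\in\mathbb R^{n-1}\times\mathbb R$ in which $\operatorname{im}[B,\dots,A^{\nu-2}B]=\{z=0\}$. Choose $\Gamma$ with

$$[B,\dots,A^{\nu-2}B]\,\Gamma=\begin{bmatrix}I\\0\end{bmatrix}.$$

By controllability, $\{z=0\}$ is not $A$-invariant. Hence there is $v\in\mathbb R^{n-1}$ such that the last component of $A\operatorname{col}(v,0)$ equals $1$.

For $0<\ell\le1/8$, an *$\ell$-transfer to $\bar\xi$* consists of $\lceil1/\ell\rceil$ consecutive pulses of width $\ell^{3/\theta}$. Each has amplitude $\operatorname{col}(\Gamma(\bar\xi-\xi),0)$, where $\xi$ is sampled at the start of that pulse. A transfer lasts at most $2\ell^2$.

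The controller works in cycles, starting at $t_0=0$. At the start $t_k$ of a cycle, let $r_k=\|\xi(t_k)\|+|z(t_k)|$. If $r_k=0$, the input is switched off. Otherwise put

$$K_k=K_0\Big(\frac{r_0}{r_k}\Big)^{\rho},\qquad \ell_k=(4K_k)^{-1/\theta},\qquad \rho=\frac1{2(1+3\nu/\theta^2)},\tag{8}$$

and perform three operations:

1. Make an $\ell_k$-transfer to $-K_kz(t_k)v$.
2. Apply $u=0$ for a time $\ell_k$.
3. Make an $\ell_k$-transfer to $0$.

The next cycle starts immediately. If the $t_k$ have a finite limit, put $u=0$ from that time on. The fractional power in (8) plays its usual role in finite time stability [17].

**Theorem 2.** *Let $\kappa<s<\nu-1$ and let $\varepsilon$ be small. For every $T\ge C\tau$, this controller settles regularly in time $T$ if $K_0$ is large enough.*

*Proof.* By Lemma 2(b), one can write

$$[\mathcal B_0(t),\dots,\mathcal B_{\nu-2}(t)]\,\Gamma=\begin{bmatrix}E(t)\\ \gamma(t)E(t)\end{bmatrix},\qquad \|E-I\|_\theta+\|\gamma\|_\theta\le C\varepsilon .$$

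Put $\omega=z-\gamma\xi$. The row $\gamma$ and the scalar $\omega$ are used only in the analysis.

*Step 1: one transfer.* By Lemma 2(b), a pulse of a transfer changes $x$ by

$$\begin{bmatrix}E\\ \gamma E\end{bmatrix}(\bar\xi-\xi)+O\big(\ell^3(\|x\|+\|\bar\xi\|)\big),$$

and $\gamma$ changes by $O(\varepsilon\ell^3)$. Let $Z=\|\xi-\bar\xi\|+|\omega|+\|\bar\xi\|$, which is comparable to $\|x\|+\|\bar\xi\|$. The values after the pulse satisfy

$$\|\xi^+-\bar\xi\|\le\tfrac12\|\xi-\bar\xi\|+C\ell^3Z,\qquad |\omega^+-\omega|\le C\ell^3Z .$$

So $Z^+\le(1+C\ell^3)Z$, and $Z\le CZ_{\rm start}$ at all pulse boundaries. Since $2^{-1/\ell}\le C\ell^2$, iteration gives

$$\|\xi_{\rm end}-\bar\xi\|+|\omega_{\rm end}-\omega_{\rm start}|\le C\ell^2Z_{\rm start},\qquad \|\gamma_{\rm end}-\gamma_{\rm start}\|\le C\varepsilon\ell^2.\tag{9}$$

*Step 2: one cycle.* Write $K,\ell,r,z$ for the values at $t_k$. Suppose that $K\ge K_*$, where the constant $K_*\ge2$ is fixed below. Note that $K\ell\le K\ell^\theta=1/4$. Let $[t',t'']$ be the interval of operation 2. By (9),

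$$\xi(t')=-Kzv+O(\ell r),\qquad \omega(t')=\omega(t_k)+O(\ell r).$$

Hence $x(t')=-Kz\operatorname{col}(v,0)+O((1+\varepsilon K)r)$. Put $\mathcal E=\ell(1+\varepsilon K)r$. Since $\Phi(t'',t')=I+\ell A+O(\varepsilon\ell+\ell^2)$,

$$x(t'')-x(t')=-K\ell z\,A\operatorname{col}(v,0)+O(\mathcal E).$$

It follows that

$$\begin{aligned}
\omega(t'')-\omega(t')&=z(t'')-z(t')-\gamma(t'')\big(\xi(t'')-\xi(t')\big)-\big(\gamma(t'')-\gamma(t')\big)\xi(t')\\
&=-Kz\big[\ell-(\gamma(t'')-\gamma(t'))v\big]+O(\mathcal E).
\end{aligned}$$

By (9) and the bound on the duration of a transfer, the last bracket differs by $O(\ell^2)$ from

$$\Lambda=t_{k+1}-t_k-\big(\gamma(t_{k+1})-\gamma(t_k)\big)v .$$

Applying (9) to operation 3, where $Z_{\rm start}=O(Kr)$, yields

$$\xi(t_{k+1})=O(\ell r),\qquad z(t_{k+1})=(1-K\Lambda)z-\gamma(t_k)\xi(t_k)+O(\mathcal E).$$

For small $\varepsilon$, one has $\|\gamma\|_0\le1/2$ and

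$$|K\Lambda|\le K(\ell+4\ell^2+C\varepsilon\ell^\theta)\le\tfrac12 .$$

Therefore $r_{k+1}\le(1-K\Lambda)r+C\mathcal E$. Fix $K_*$ so large, and take $\varepsilon$ so small, that $C\mathcal E\le K\ell r/2$. With $\psi(t)=t/2-\gamma(t)v$, this gives

$$r_{k+1}\le\big[1-K_k\big(\psi(t_{k+1})-\psi(t_k)\big)\big]r_k.\tag{10}$$

*Step 3: summation.* Let $b_k=(r_k/r_0)^\rho/K_0$, which equals $1/K_k$ when $r_k>0$. The bracket in (10) is nonnegative, and $(1-y)^\rho\le1-\rho y$ for $y\le1$. Hence

$$b_{k+1}\le b_k-\rho\big(\psi(t_{k+1})-\psi(t_k)\big).$$

The increments of $\psi$ can have either sign, but they telescope. For a constant $C'$,

$$0\le b_k\le\frac1{K_0}-\frac{\rho t_k}2+\rho C'\varepsilon\min\{1,t_k^\theta\}.\tag{11}$$

Choose $K_0\ge\max\{2K_*,4/(\rho T)\}$. For small $\varepsilon$, (11) gives $b_k\le1/K_*$. The hypothesis of Step 2 thus holds in every cycle by induction.

Let $T\ge(4C'\varepsilon)^{1/(1-\theta)}$, which is a constant multiple of $\tau$. If $t_k>T$, the right side of (11) is negative. Hence all $t_k\le T$.

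Either some $r_k$ vanishes, or there are infinitely many cycles. In the latter case $\ell_k\to0$, so $K_k\to\infty$ and $r_k\to0$. By (5) and (8), throughout cycle $k$,

$$\|x\|+\|u\|\le CK_k^{1+3\nu/\theta^2}r_k=CK_0^{1/(2\rho)}\sqrt{r_0r_k}.$$

Moreover, (11) gives $r_k\le(1+C\varepsilon K_0)^{1/\rho}r_0$. So $x$ and $u$ are bounded by a fixed multiple of $\|x(0)\|$, and both reach zero continuously by time $T$. ∎

### 3.3. The Design of the Worst-case Uncertainties

The constructions use a conservation law. If $\Delta A=0$ and a row $p(t)$ satisfies

$$\dot p=-pA,\qquad p\,(B+\Delta B)=0\tag{12}$$

on an interval, then $px$ is constant there for every input. A small $\Delta B$ can maintain (12) only briefly. The task is to pass from one conserved quantity to the next, indefinitely, while keeping $\Delta B$ smooth and losing only a fixed factor each time.

**Theorem 3.** *Let $s<\nu-1$ and let $\varepsilon$ be small. Each statement below holds for some unit initial state that does not depend on the controller.*

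*(a) For some admissible uncertainty, $x(t)\ne0$ on $[0,c\tau]$ for every input.*

*(b) If $s<\kappa$, then for every controller with preview at most $c\eta$, some admissible uncertainty gives $\|x(t)\|\ge ce^{-Ct/\eta}$ for all $t\ge0$.*

*(c) If $s\le\nu-2$, then for every causal controller, some admissible uncertainty gives $\|x(t)\|\ge ce^{-Ct/\tau}$ for all $t\ge0$.*

*One can take $\Delta A=0$ if $s=\beta$, and $\Delta B=0$ otherwise.*

*Proof.* Suppose first that $s=\alpha+1<\beta$, so $\nu\ge3$. Choose orthonormal coordinates $x=(\bar x,y)$ with $\operatorname{im}B=\{\bar x=0\}$. The first nominal block equation is $\dot{\bar x}=\bar A\bar x+\bar By$. By induction,

$$\operatorname{im}[B,\dots,A^jB]=\operatorname{im}[\bar B,\dots,\bar A^{j-1}\bar B]\times\mathbb R^{\operatorname{rank}B}.$$

So $(\bar A,\bar B)$ is controllable, with $\bar\nu=\nu-1$ and $\bar\kappa=\kappa-1$. A perturbation of $\bar B$ is a perturbation of $A$, and $y$ acts as an input with no more preview than $u$. Also $\bar\nu-1-\alpha=\nu-1-s$ and $\bar\kappa-\alpha=\kappa-s$.

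It therefore suffices to treat $s=\beta$ with $\Delta A=0$. Below, $h$ is small, $t_k=kh$, and $w$ is a unit row with $wA^jB=0$ for $j\le\nu-2$.

**(a)** Let $p(t)=we^{-At}$. Let $\chi_0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$\Delta B=-\chi_0(t/h)\,\frac{w^T\,pB}{pw^T}$$

on $[0,2h]$, and extend it by zero. On this interval, $pw^T=1+O(h)$ and $(pB)^{(j)}=O(h^{\nu-1-j})$ for $j\le\nu-1$. By (4), $\|\Delta B\|_s\le Ch^{\nu-1-s}\le\varepsilon$ for $h=c\tau$. Equation (12) holds on $[0,h]$. From $x(0)=w^T$, one gets $px=1$ there.

**(b)** Here $\kappa\ge1$ and $\delta_\kappa\ge2$. Choose $W\in\mathbb R^{2\times n}$ with $WW^T=I$ and $WA^jB=0$ for $j<\kappa$. Then

$$\|We^{-At}A^jB\|\le Ct^{\kappa-j}e^{\|A\|t}\qquad(t\ge0,\ j\le\kappa).\tag{13}$$

*Construction.* Consider any sequence of unit vectors with

$$q_k\in\Big\{\tbinom10,\tbinom01\Big\}\ \text{ for even }k,\qquad q_k\in\Big\{\tfrac1{\sqrt2}\tbinom11,\tfrac1{\sqrt2}\tbinom1{-1}\Big\}\ \text{ for odd }k .$$

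Put $\Pi_k=q_kq_k^T$. Since $|q_k^Tq_{k+1}|=2^{-1/2}$, a product of $l$ consecutive $\Pi_k$ has norm at most $2^{(1-l)/2}$.

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ near $1$. Define $D_0=0$ and

$$D_{k+1}=(W+\Pi_kD_k)e^{-Ah}-W,$$

$$P(t)=\Big[W+D_k-\chi\Big(\frac{t-t_k}h\Big)(I-\Pi_k)D_k\Big]e^{-A(t-t_k)},\qquad t_k\le t\le t_{k+1}.$$

The pieces agree at the knots and solve $\dot P=-PA$ near them. Hence $P$ is smooth.

*Admissibility.* Solving the recursion gives

$$D_k=\sum_{l=0}^{k-1}\Pi_{k-1}\cdots\Pi_{k-l}\,W(e^{-Ah}-I)e^{-Alh}.$$

Take $h$ so small that $e^{\|A\|h}\le2^{1/4}$. Then $\|D_k\|\le Ch$. For $0\le t\le h$ and $j\le\kappa$, (13) gives

$$\|D_ke^{-At}A^jB\|\le C\sum_{l\ge0}2^{-l/4}\big((l+2)h\big)^{\kappa-j}\le Ch^{\kappa-j}.$$

By the Leibniz rule, uniformly in $t$ and in the sequence $(q_k)$,

$$P=W+O(h),\qquad P^{(j)}=O(h^{-j}),\qquad (PB)^{(j)}=O(h^{\kappa-j})\quad(j\le\kappa).$$

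Thus

$$\Delta B=-W^T(PW^T)^{-1}PB$$

is well defined and satisfies $\Delta B^{(j)}=O(h^{\kappa-j})$ for $j\le\kappa$. By (4), it is admissible for $h=c\eta$, whatever the sequence $(q_k)$.

*Choice of the sequence.* One has $P(B+\Delta B)=0$ and $q_k^T(I-\Pi_k)=0$. So $p=q_k^TP$ satisfies (12) on $[t_k,t_{k+1}]$.

The uncertainty on $[0,t_k+h/2]$ depends only on $q_0,\dots,q_{k-1}$. For a controller with preview at most $h/2$, these vectors determine $P(t_k)x(t_k)$. The two options for $q_k$ form an orthonormal basis. Hence $q_k$ can be chosen so that

$$|q_k^TP(t_k)x(t_k)|\ge2^{-1/2}\|P(t_k)x(t_k)\|.$$

Conservation gives $\|P(t)x(t)\|\ge2^{-(k+1)/2}\|Wx(0)\|$ on $[t_k,t_{k+1}]$. Since $P$ is bounded, (b) follows with $x(0)$ a column of $W^T$.

**(c)** Since $\delta_\nu=0$, one has $wA^{\nu-1}B\ne0$. The rows $w,\dots,wA^{\nu-1}$ are independent. Indeed, a relation with highest power $l\le\nu-1$ gives a contradiction after multiplication by $A^{\nu-1-l}B$.

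Let $d\ge\nu$ be the dimension of the span of all the rows $wA^j$. Let $W_h$ have rows $h^jwA^j$ for $j=0,\dots,d-1$. Then

$$hW_hA=J_hW_h,$$

where $J_h$ equals the upper shift matrix $J_0$ except that its last row is $O(h)$. Choose a column $a$ with $wa=1$ and $wA^ja=0$ for $1\le j<d$.

*Construction.* Define a row $\pi=(\pi_0,\dots,\pi_{d-1})$ by

$$\pi(t)=(1,\mu_k,\zeta_k)\,e^{-J_h(t-t_k)/h},\qquad t_k\le t<t_{k+1}.$$

Here $\mu_k$ is a scalar and $\zeta_k$ is a row of length $d-2$, absent if $d=2$. Start with $\hat\mu_0=0$ and $\zeta_0=0$, and define the next values by

$$\pi(t_{k+1}^-)=\pi_0(t_{k+1}^-)\,(1,\hat\mu_{k+1},\zeta_{k+1}).$$

Thus at each knot the row is normalized, and its component of index $1$ is reset from $\hat\mu_k$ to $\mu_k$.

If $J_h$ is replaced by $J_0$, the equations in the time $t/h$ are $\pi_0'=0$ and $\pi_j'=-\pi_{j-1}$. In that case

$$\zeta_{k+1}=\zeta_kH+\mu_kf+f_0,$$

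where $(H,f)$ is a sampled chain of $d-2$ integrators with piecewise constant input. This pair is controllable. Choose a column $Q$ and a norm $|\cdot|$ such that $|\zeta(H+Qf)|\le|\zeta|/2$, and let

$$\mu_k=\zeta_kQ\pm1.\tag{14}$$

For $J_0$ and either sign, the ball of radius $R_0=4(|f|+|f_0|)+1$ is mapped into the ball of radius $3R_0/4$. On this ball, replacing $J_0$ by $J_h$ changes the map by $O(h)$. The ball is therefore invariant for small $h$. For all sign sequences, it follows that $\pi$, $\mu_k$ and $\hat\mu_k$ are uniformly bounded and that $\pi_0=1+O(h)$. Put

$$\Delta B=-a\,\frac{\pi W_hB}{\pi_0}.$$

*Admissibility.* The rows of $W_hB$ of index at most $\nu-2$ vanish, and the others are $O(h^{\nu-1})$. Hence $\Delta B$ depends only on the ratios $\pi_j/\pi_0$ with $j\ge\nu-1$. Between knots, $\Delta B^{(j)}=O(h^{\nu-1-j})$ for $j\le\nu-2$.

Normalization does not change these ratios. Let $\mathbf e_j$ be the coordinate row of index $j$. For $0\le j\le\nu-3$, a reset changes $\pi^{(j)}$ by a multiple of $\mathbf e_1J_h^j=\mathbf e_{j+1}$. This affects neither the index $0$ nor any index at least $\nu-1$.

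So the derivatives of $\Delta B$ of orders $0,\dots,\nu-3$ are continuous, and $\Delta B$ has $\nu-2$ bounded weak derivatives. By (4), $\|\Delta B\|_s\le Ch^{\nu-1-s}\le\varepsilon$ for $h=c\tau$.

*Choice of the signs.* Since $\pi W_ha=\pi_0$, the row $p=\pi W_h$ satisfies (12) between knots. For a causal controller, $x(t_k)$ is determined by the earlier signs. Consider the affine function

$$\mu\mapsto(1,\mu,\zeta_k)W_hx(t_k).$$

Since $\hat\mu_k-\zeta_kQ$ is bounded, the modulus of this function at $\hat\mu_k$ is at most $C$ times the larger of its moduli at the two points (14). Choose the sign that gives the larger one. Then $|px|$ loses at most a fixed factor at each knot and is constant between knots. Since $p$ is bounded, (c) follows with $x(0)=w^T$. ∎

**Remark 1.** Only local integrability of the input is used. The bounds therefore also hold on $[0,T)$ for controllers whose inputs become singular at $T$. If the binary choices in (b) and (c) are made by fair coins, the first $k$ agree with those above with probability $2^{-k}$. So a single random uncertainty, chosen independently of the controller, gives bounds of the same form for the mean of $\|x(t)\|$.

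### 3.4. The Smoothness Thresholds

The constructions combine into the main theorem.

**Theorem 4.** *Let $(A,B)$ be controllable and $\alpha,\beta\ge0$. There are $\varepsilon_0,c,C>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(i) If $s\ge\nu-1$, then $T^*(\varepsilon)=0$ and $\lambda^*(\varepsilon)=\infty$.*

*(ii) If $\kappa<s<\nu-1$, then $\lambda^*(\varepsilon)=\infty$ and*

$$c\,\varepsilon^{1/(\nu-1-s)}\le T^*(\varepsilon)\le C\,\varepsilon^{1/(\nu-1-s)}.$$

*(iii) If $s\le\kappa$ and $s<\nu-1$, then every causal controller has a trajectory that never reaches the origin. In particular $T^*(\varepsilon)=\infty$. Moreover,*

$$c\,\varepsilon^{-1/(\nu-1-s)}\le\lambda^*(\varepsilon)\le C\,\varepsilon^{-1/(\nu-1-s)}.$$

*All the positive statements are realized by sampled-data state feedback that does not know the uncertainties.*

*Proof.* Regular settling implies every exponential decay rate. Part (i) is therefore Theorem 1(a). Part (ii) follows from Theorems 2 and 3(a).

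In (iii), the lower bound on $\lambda^*$ is Theorem 1(b). If $\kappa=\nu-1$, then $s<\kappa$ and $\eta=\tau$, so Theorem 3(b) gives the remaining claims. If $\kappa=\nu-2$, they follow from Theorem 3(c). ∎

The next theorem measures how much of the future must be known in order to settle.

**Theorem 5.** *Let $s<\kappa$ and let $\varepsilon$ be small. No controller with preview at most $c\eta$ settles in finite time. Some controller with preview $C\eta$ settles in time $C\tau$.*

*Proof.* The first claim is Theorem 3(b).

For an interval $I$, let $\mathcal N(I)$ be the space of solutions of $\dot p=-pA(t)$ on $[0,\infty)$ with $pB(t)=0$ almost everywhere on $I$. It is zero exactly when the controllability Gramian on $I$ is invertible. If $I\supset[t_0,t_1]$ and $p\in\mathcal N(I)$, then $p(t_1)G_j=0$ for all $j$.

A small perturbation cannot lower the rank of a matrix. Lemma 2(a) therefore gives a constant $L$ such that, for small $\varepsilon$,

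$$\dim\mathcal N(I)\le\delta_{\kappa+1}\le1\ \text{ if }|I|\ge L\eta,\qquad \mathcal N(I)=0\ \text{ if }|I|\ge L\tau.\tag{15}$$

Put $h=L\eta$ and $I_k=[kh,(k+2)h]$. With preview $2h$, the controller can test at time $kh$ whether $\mathcal N(I_k)=0$. It applies $u=0$ until the first successful test, and then steers the state to zero on $I_k$ by the minimum energy input.

Suppose that the tests $0,\dots,k$ fail. Consecutive spaces $\mathcal N(I_j)$ and $\mathcal N(I_{j+1})$ are nonzero and lie in $\mathcal N(I_j\cap I_{j+1})$. By (15), they coincide. Thus $\mathcal N([0,(k+2)h])\ne0$, which forces $(k+2)h<L\tau$. Since $\eta\le\tau$, the state reaches zero by time $3L\tau$. ∎

**Remark 2.** The second statement in (15) holds whenever $s<\nu-1$. So in case (iii), every admissible system is controllable on every interval of length $L\tau$, although no causal controller stops all of them in any amount of time.

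### 3.5. The Design of the Prescribed Time Formation Controller

Return to the network (1), and let $\nu_i$ be the controllability index of follower $i$. Run the observer of Lemma 1 with $T_1=T/2$, and keep $u_i=0$ until then. Afterwards each follower knows $e_i$ and can implement the input $v_i$ in (2).

Let $h_k=2^{-k}h_0$ and $t_k=T-4h_k$, where $h_0\le T/8$ is small. On $[t_k,t_k+h_k]$, follower $i$ applies $v_i=0$ and samples $e_i$ at the times $t_k+jh_k/\nu_i$ for $0\le j<\nu_i$. Let $\hat e_{i,k}$ be the value at $T$ of the polynomial of degree less than $\nu_i$ through these samples. On $[t_k+h_k,t_{k+1}]$, it applies the pulse with amplitude

$$m=-\mathcal R_i^+\hat e_{i,k}.\tag{16}$$

At all other times after $T/2$, $v_i=0$. The vector $\hat e_{i,k}$ estimates the zero-effort miss familiar from guidance.

**Theorem 6.** *Suppose that Assumptions 1 and 2 hold. Fix $\sigma\ge0$ and bounds $\|u_0\|_\sigma\le\bar u$, $\|d_i\|_\sigma\le\bar d$. The following are equivalent.*

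*(a) There is $\varepsilon>0$ such that, for every $T>0$, some distributed causal controller gives $e_i(T)=0$ for all $i$, with inputs bounded on $[0,T]$. This is required for all initial states, all such $u_0,d_i$, and all uncertainties with $\|\Delta A_i\|_\sigma,\|\Delta B_i\|_\sigma\le\varepsilon$.*

*(b) $\sigma\ge\max_i\nu_i-1$.*

*Under (b), the controller (16) achieves (a). The output formation errors then vanish at $T$, and that of follower $i$ stays zero for as long as $w_i=0$.*

*Proof.* Here $s=\sigma$. Suppose that $\sigma<\nu_i-1$ for some $i$. Take $x_0(0)$, $u_0$, $g_i(0)$ and $d_i$ to be zero. Then $e_i=x_i$ obeys (3). For any $\varepsilon>0$, Theorem 3(a), applied with a smaller $\varepsilon$ if needed, contradicts (a) for small $T$.

Now assume (b), and drop the index $i$. Let $\bar e$ solve (2) with $v=0$ and $\bar e(T)=0$. On $[T/2,T]$, both $A(t)$ and $w$ have $\nu-1$ bounded derivatives, so $\bar e$ has $\nu$ bounded derivatives. The difference $x=e-\bar e$ obeys (3) with input $v$.

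The extrapolation weights do not depend on $k$, and they reproduce polynomials of degree less than $\nu$. Hence

$$\|\hat e_k-x(t_k)\|\le Ch_k\|x(t_k)\|+Mh_k^\nu,$$

where $M$ depends on $\bar e$ but not on $k$. For small $h_0$ and $\varepsilon$, Lemma 2(a) gives

$$\|x(t_{k+1})\|\le2^{-\nu-1}\|x(t_k)\|+CMh_k^\nu .$$

The numbers $a_k=\|x(t_k)\|/h_k^\nu$ thus satisfy $a_{k+1}\le a_k/2+CM$ and are bounded. So the amplitudes (16) are bounded by a multiple of $h_k^\nu$, and $v$ is bounded by (5). Consequently $x$ is continuous at $T$, and $e(T)=x(T)=\lim_k x(t_k)=0$. The last claim follows from (2). ∎

**Remark 3.** Keeping $e_i=0$ after $T$ requires $w_i(t)\in\operatorname{im}(B_i+\Delta B_i(t))$, which unstructured uncertainties can destroy when $B_i$ lacks full row rank. For this reason Theorem 6 concerns arrival. It does not contain the rejection of persistent matched forcing obtained in [1], and its necessity part concerns $e_i$ rather than the output error alone.

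## 4. Examples

The first follower in the simulation of [1] has

$$A_1=\begin{bmatrix}0&1&0\\0&2&1\\6&0&0\end{bmatrix},\qquad B_1=\begin{bmatrix}0.1&0&1\\1&0&1\\-1&1&0\end{bmatrix}.$$

Theorem 4 describes the effect of removing its actuators. Two double integrators are included for comparison.

| Agent | $\nu$ | $\kappa$ | $T^*=0$ | $0<T^*<\infty$ | $T^*=\infty$ |
|---|---|---|---|---|---|
| Follower 1, all inputs | 1 | 0 | all $s$ | never | never |
| Follower 1, inputs 1 and 2 | 2 | 0 | $s\ge1$ | $0<s<1$ | $s=0$ |
| Follower 1, input 2 | 3 | 1 | $s\ge2$ | $1<s<2$ | $s\le1$ |
| Double integrator on a line | 2 | 0 | $s\ge1$ | $0<s<1$ | $s=0$ |
| Double integrator in the plane | 2 | 1 | $s\ge1$ | never | $s<1$ |

For $\beta=1/2$, a double integrator on a line can be stopped in a time of order $\varepsilon^2$. In the plane, stopping cannot be guaranteed, and the best decay rate has order $\varepsilon^{-2}$.

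The mechanism of Theorem 3(c) can be checked directly for

$$\dot x_1=x_2+\vartheta(t)u,\qquad \dot x_2=u,\qquad|\vartheta|\le\varepsilon .$$

On each interval $[k\varepsilon,(k+1)\varepsilon)$, let $\vartheta$ start at $0$ or $-\varepsilon$ and increase with slope one. Then $x_1-\vartheta x_2$ is constant for every input. At the end of the interval it equals $x_1$ or

$$x_1-\varepsilon x_2=2x_1-(x_1+\varepsilon x_2).$$

The next conserved quantity can be chosen as $x_1$ or $x_1+\varepsilon x_2$, and one of these retains at least a third of the previous modulus. No causal controller therefore guarantees a rate above $(\ln3)/\varepsilon$.

## 5. Conclusion

For every controllable linear agent with small unstructured Hölder uncertainties, the least settling time and the best decay rate have been determined up to constants, over all causal controllers. Every settling time is available exactly when $s\ge\nu-1$. When only one Kronecker index equals $\nu$, finite time convergence survives for $s>\nu-2$ with a positive minimal time. In all other cases it cannot be guaranteed. The controllers assume exact state samples and unconstrained inputs, and those that settle use sampling intervals that shrink to zero. The corresponding thresholds for output feedback remain open.
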